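\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,geometry,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\vspace{5pt}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}

\begin{document}

\title{Own-peak-only and non-obviously manipulable division rules without the equal division guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-disposable commodity is to be divided among agents whose preferences are arbitrary except for having a unique peak, which may exceed the endowment. Arribillaga and Bonifacio characterized the rules satisfying \emph{unanimity}, (worst-case) \emph{non-obvious manipulability}, \emph{own-peak-onliness}, and the \emph{equal division guarantee}. We obtain a characterization from the second and third properties alone: each agent either cannot affect her own allotment, or receives her peak or an amount from a finite menu, no element of which she can rule out. Under \emph{unanimity}, at most one agent is of the first kind, and we determine exactly which menus occur. We also show that \emph{efficiency} and \emph{own-peak-onliness} are incompatible on this domain and on its continuous subdomain.

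\bigskip
\noindent\emph{JEL classification:} D70, D82.

\noindent\emph{Keywords:} division problem, obvious manipulations, option sets, impartiality.
\end{abstract}

\section{Introduction}

In a division problem, a fixed amount of a divisible commodity must be shared out in full, even if the agents would like to consume less of it. Following \cite{sprumont1991}, most work on this problem assumes single-peaked preferences and asks for rules under which lying never pays. \cite{troyan2020} propose a milder incentive requirement, ``non-obvious manipulability'', which only rules out lies that an agent can recognize as profitable by comparing the sets of outcomes that her reports leave open. \cite{ab2025a} bring its worst-case part, which is the version used here, to the single-peaked division problem.

\cite{ab2025b} go on to admit every preference with a unique peak. Preferences need not be continuous, and peaks may exceed the endowment. Their main theorem combines non-obvious manipulability with three other properties. ``Own-peak-onliness'' lets an agent's report affect her allotment only through her peak. ``Unanimity'' asks that all peaks be served when they add up to the endowment. The ``equal division guarantee'' lets any agent secure an equal share by asking for it. The four properties single out the ``agreeable'' rules, which always give an agent either her peak or an equal share.

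The equal division guarantee does much of the work in that theorem. It hands each agent a riskless report, and the proof compares truth-telling with that report. This leaves open what non-obvious manipulability implies when no such report is assumed to exist. We answer this question in the same model.

Our main result (Theorem \ref{main}) removes both the equal division guarantee and unanimity. An own-peak-only rule is a ``menu rule'' if each agent has a fixed set of amounts, her menu, such that she always receives her peak or an element of the menu, and each element remains possible whatever she reports. We show that an own-peak-only rule is non-obviously manipulable if and only if it is a menu rule in which each agent with an infinite menu has no influence on her own allotment. When unanimity is restored, there is at most one such agent. She is a ``residual claimant'', who takes whatever is left over when the peaks of the others fit within the endowment. Agreeable rules are the unanimous menu rules in which every menu consists of the equal share alone.

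We then determine which menus a unanimous rule can have (Theorem \ref{attainable} and Proposition \ref{residual}). For finite menus and four or more agents, the only restriction is that some choice of one amount from each menu be feasible. Three agents face one further restriction, and with two agents the menus must mirror each other.

The classification has several consequences for rules that are unanimous, own-peak-only, and non-obviously manipulable. Unless there is a residual claimant, nobody receives her peak at almost any vector of peaks (Proposition \ref{generic}). The rules whose worst cases cannot be improved upon are the agreeable rules and their versions with unequal entitlements, so riskless reports can be derived instead of assumed (Proposition \ref{safe}). We also list the menus of anonymous rules (Proposition \ref{anonymous}) and give the characterization for continuous preferences (Proposition \ref{continuous}).

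Unanimity cannot be strengthened to efficiency. On any domain that contains the continuous preferences with a unique peak, no efficient rule is own-peak-only (Theorem \ref{impossibility}); for two agents, this relies on peaks above the endowment. For three or more agents, \citet[Fact 1 and Theorem 3]{ab2025b} reach this conclusion after adding either non-bossiness, or non-obvious manipulability and the equal division guarantee.

Besides that paper, the closest work is \cite{ab2024}. Their Theorem 1 says that an onto, tops-only voting rule over finitely many alternatives is non-obviously manipulable if and only if an agent who can veto an alternative does so with exactly those reports that do not rank it first. Our Lemma \ref{menus} adapts their argument to private consumption. What is new here is the treatment of infinite menus, the residual claimant, and the description of the menus compatible with feasibility. For the latter we borrow tools from the study of impartial rules \citep{declippel2008,holzman2013}. Obvious manipulations are also studied in voting by \cite{aziz2021} and \cite{abf2026}, and in other fair division models by \cite{ortega2022} and \cite{psomas2022}.

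Section \ref{prelim} sets up the model, and Section \ref{negative} deals with efficiency. Section \ref{positive} contains the characterization (Subsection \ref{sub char}) and the list of attainable menus (Subsection \ref{sub menus}). Section \ref{further} draws consequences, and Section \ref{final} closes with some comments.

\section{Preliminaries}\label{prelim}

We use the model of \cite{ab2025b}. The agents in $N=\{1,\ldots,n\}$, with $n\geq2$, share an endowment $\Omega>0$. A preference $R_i$ is a complete and transitive relation on $\mathbb{R}_+$, with strict part $P_i$, that has a unique best element $t(R_i)\in\mathbb{R}_+$, its \textbf{peak}. Let $\U$ be the set of all these preferences and $\Cont$ the set of the continuous ones. Throughout, $\D$ stands for a domain with $\Cont\subseteq\D\subseteq\U$. For a profile $R$, write $t(R)=(t(R_i))_{i\in N}$. Let $X=\{x\in\mathbb{R}^n_+:\sum_i x_i=\Omega\}$. A \textbf{rule on $\D$} is a function $\varphi:\D^n\to X$. When no domain is named, it is $\U$.

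We say that $R_i$ has \textbf{dip} $y\in[0,\Omega]$ if $xP_iy$ for each $x\in[0,\Omega]\setminus\{y\}$. For each $\tau\in\mathbb{R}_+$ and each $y\in[0,\Omega]\setminus\{\tau\}$, the utility function
$$u(x)=\frac{|x-y|}{|x-y|+|x-\tau|}$$
represents a preference in $\Cont$ with peak $\tau$ and dip $y$. In particular, $\D$ contains infinitely many preferences with any given peak.

We consider the following properties of a rule $\varphi$. Each is required for all profiles, agents, and reports in the domain.

\property{Efficiency}{No $x\in X$ satisfies $x_iR_i\varphi_i(R)$ for all $i$, with strict preference for some $i$.}

\property{Unanimity}{If $t(R)\in X$, then $\varphi(R)=t(R)$.}

\property{Own-peak-onliness}{If $t(R_i')=t(R_i)$, then $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.}

\property{Equal division guarantee}{If $t(R_i)=\frac{\Omega}{n}$, then $\varphi_i(R)=\frac{\Omega}{n}$.}

\property{Equal treatment of equals}{If $R_i=R_j$, then $\varphi_i(R)=\varphi_j(R)$.}

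\property{Anonymity}{For each permutation $\pi$ of $N$, $\varphi_i(R_{\pi(1)},\ldots,R_{\pi(n)})=\varphi_{\pi(i)}(R)$.}

Incentives are expressed through option sets, a device due to \cite{barbera1990}. The \textbf{option set} of agent $i$ at report $R_i$ is
$$O_i^\varphi(R_i)=\{\varphi_i(R_i,R_{-i}):R_{-i}\in\D^{n-1}\}.$$
Report $R_i'$ is an \textbf{obvious manipulation} at $R_i$ if
\begin{enumerate}[(i)]
\item $\varphi_i(R_i',R_{-i})\,P_i\,\varphi_i(R_i,R_{-i})$ for some $R_{-i}$, and
\item each $x'\in O_i^\varphi(R_i')$ satisfies $x'P_ix$ for some $x\in O_i^\varphi(R_i)$.
\end{enumerate}
Condition (ii) is the worst-case comparison of \cite{troyan2020}, in the form that \cite{ab2025a,ab2025b} give it to cover option sets with no worst element.

\property{Non-obvious manipulability}{No agent has an obvious manipulation at any preference.}

Given $\omega\in X$, call a rule \textbf{$\omega$-agreeable} if it is \emph{unanimous} and \emph{own-peak-only} and $\varphi_i(R)\in\{t(R_i),\omega_i\}$ for each $R$ and each $i$. It is \textbf{agreeable} if this holds for $\omega=(\frac\Omega n,\ldots,\frac\Omega n)$.\footnote{\cite{ab2025b} define these rules by selecting, at each profile, the coalition whose members receive their peaks. The two definitions agree: select $\{i\in N:\varphi_i(R)=t(R_i)\}$. Their Section 5 treats given individual endowments.} The result we extend is the following.

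\begin{fact}[{\citealp[Theorem 4]{ab2025b}}]\label{source}
The agreeable rules are exactly the rules on $\U$ that meet unanimity, non-obvious manipulability, own-peak-onliness, and the equal division guarantee.
\end{fact}

\section{A negative result with efficiency}\label{negative}

One might hope that giving up the \emph{equal division guarantee} makes room for \emph{efficiency}. With three or more agents, the known impossibilities leave open rules in which the details of one agent's preference decide how the others are treated. Such rules do not help.

\begin{theorem}\label{impossibility}
Let $\Cont\subseteq\D\subseteq\U$. No rule on $\D$ satisfies efficiency and own-peak-onliness. If $n\geq3$, this remains true when only the preferences in $\D$ with peak in $[0,\Omega]$ are admitted.
\end{theorem}

\begin{proof}
Suppose that $\varphi$ has both properties.

\medskip\noindent\textbf{Case 1: $n=2$.} Let both peaks in $R$ be $2\Omega$, and let $x=\varphi(R)$. One agent at a time, replace $R_i$ with a preference with peak $2\Omega$ and dip $x_i$. By \emph{own-peak-onliness} and feasibility, the allotment is still $x$. Both agents now strictly prefer any other element of $X$, contradicting \emph{efficiency}.

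\medskip\noindent\textbf{Case 2: $n\geq3$.} Let $\tau=\frac35\Omega$. Let $R^\circ\in\Cont$ be represented by a function that takes the values $1,0,2$ at $0,\frac\Omega2,\tau$, is linear between consecutive points, and decreases beyond $\tau$. Its peak is $\tau$, and $0$ is its best point in $[0,\frac\Omega2]$. Let $R=(R^\circ,\ldots,R^\circ)$ and $x=\varphi(R)$. As $n\geq3$, some agent $i$ has $x_i\leq\frac\Omega3$.

Let $R_i'$ have peak $\tau$ and dip $x_i$, and let $y=\varphi(R_i',R_{-i})$. By \emph{own-peak-onliness}, $y_i=x_i$. Let $j$ maximize $y_j$ over $N\setminus\{i\}$. Then $y_\ell\leq\frac\Omega2$ for each $\ell\notin\{i,j\}$. Consider the allotment that gives $\tau$ to $j$, $\frac25\Omega$ to $i$, and $0$ to everyone else. Agent $j$ receives her peak, and each $\ell\notin\{i,j\}$ finds $0$ at least as good as $y_\ell$. Agent $i$ is strictly better off under $R_i'$, since $\frac25\Omega\neq x_i$. This contradicts \emph{efficiency} at $(R_i',R_{-i})$.
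\end{proof}

\begin{remark}\rm
If $n=2$ and peaks lie in $[0,\Omega]$, dictatorships are \emph{efficient} and \emph{own-peak-only}, so the last statement of the theorem needs $n\geq3$. Also, \cite{ab2025b} note that their impossibilities hold on any domain offering every combination of a peak and a dip. Our proof uses the additional preference $R^\circ$, and we make no claim for all such domains.
\end{remark}

\section{Positive results without the equal division guarantee: menu rules}\label{positive}

We first characterize the rules in terms of menus, and then identify the menus that can occur.

\subsection{Menu rules: definition and characterization}\label{sub char}

Under an agreeable rule, an agent who is denied her peak falls back on a single amount. We now allow her several fallback amounts, provided that she cannot avoid any of them. A \textbf{menu} is a nonempty subset of $[0,\Omega]$.

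\property{Menu rule with menus $\boldsymbol{(A_i)_{i\in N}}$}{An \emph{own-peak-only} rule $\varphi$ such that, for each $i\in N$ and each report $R_i$,
$$A_i\subseteq O_i^\varphi(R_i)\subseteq A_i\cup\{t(R_i)\}.$$}

The rule determines its menus, because $A_i$ is the option set of any report with peak $2\Omega$. An $\omega$-agreeable rule is a menu rule with menus $\{\omega_i\}$: if each $j\neq i$ reports peak $\omega_j$, then $i$ receives $\omega_i$ whatever she reports.

Borrowing a term from \cite{declippel2008}, we call agent $i$ \textbf{impartial} if $\varphi_i(R)$ never depends on $R_i$. For a vector of peaks $p\in\mathbb{R}^n_+$, let
$$r_i(p)=\Omega-\sum_{j\neq i}p_j.$$
Agent $k$ is a \textbf{residual claimant} if she is impartial and $\varphi_k(R)=r_k(t(R))$ whenever $r_k(t(R))\geq0$. Each of her option sets is then $[0,\Omega]$.

\begin{example}\label{ex}\rm
Let $n\geq3$. If the peaks of agents $1,\ldots,n-1$ add up to at most $\Omega$, give them their peaks and give agent $n$ the rest. Otherwise, divide equally. This is a \emph{unanimous} menu rule with residual claimant $n$. Each $j<n$ has menu $\{\frac\Omega n\}$, since she receives $\frac\Omega n$ whenever another agent $\ell<n$ reports a peak above $\Omega$. \hfill$\Diamond$
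\end{example}

The first step adapts the proof of Theorem 1 in \cite{ab2024}.

\begin{lemma}\label{menus}
Let $\varphi$ be a rule on $\D$.
\begin{enumerate}[(a)]
\item If $\varphi$ is non-obviously manipulable and own-peak-only, then it is a menu rule.
\item If $\varphi$ is a menu rule and $A_i$ has an $R_i$-worst element, then agent $i$ has no obvious manipulation at $R_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \emph{own-peak-onliness}, all reports of agent $i$ with peak $\tau$ have the same option set, which we denote by $O_i(\tau)$. We claim that
\begin{equation}\label{inclusion}
O_i(\tau)\setminus\{\tau\}\subseteq O_i(\tau')\quad\text{for all }\tau,\tau'\in\mathbb{R}_+.
\end{equation}
Suppose that $x\in O_i(\tau)\setminus\{\tau\}$ and $x\notin O_i(\tau')$. Let $R_i$ have peak $\tau$ and dip $x$, and let $R_i'$ have peak $\tau'$. Under $R_i$, every element of $O_i(\tau')$ is strictly better than $x$. This gives (ii), and it gives (i) at any $R_{-i}$ with $\varphi_i(R_i,R_{-i})=x$. So $R_i'$ is an obvious manipulation, a contradiction.

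Let $A_i=O_i(2\Omega)$, a nonempty subset of $[0,\Omega]$. Using \eqref{inclusion} first with $\tau=2\Omega$ and then with $\tau'=2\Omega$ gives the two inclusions that define a menu rule.

(b) Let $a$ be an $R_i$-worst element of $A_i$. It belongs to $O_i^\varphi(R_i')$ for every $R_i'$, and it is not strictly better than any element of $A_i\cup\{t(R_i)\}$. Hence (ii) fails.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\varphi$ be a rule on $\U$.
\begin{enumerate}[(a)]
\item $\varphi$ satisfies non-obvious manipulability and own-peak-onliness if and only if it is a menu rule in which each agent with an infinite menu is impartial.
\item $\varphi$ satisfies unanimity, non-obvious manipulability, and own-peak-onliness if and only if it is a unanimous menu rule in which either all menus are finite, or one agent is a residual claimant and all other menus are finite.
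\end{enumerate}
\end{theorem}

\begin{proof}
(a) ($\Longleftarrow$) Menu rules are \emph{own-peak-only}. Condition (i) never holds for an impartial agent. Any other agent has a finite menu, so Lemma \ref{menus}(b) applies at each of her preferences.

\noindent($\Longrightarrow$) By Lemma \ref{menus}(a), $\varphi$ is a menu rule. Let $A_i$ be infinite and fix $R_{-i}$. Let $a$ be the amount that $i$ receives against $R_{-i}$ when her peak is $2\Omega$. Take any $R_i'\in\U$ and let $b=\varphi_i(R_i',R_{-i})$. It suffices to show that $b=a$.

Suppose that $b\neq a$. Choose distinct points $c_1,c_2,\ldots$ in $A_i\setminus\{a,b\}$, and let $R_i\in\U$ be represented by
$$u(2\Omega)=2,\qquad u(b)=1,\qquad u(c_m)=-m\ \text{ for each }m\geq1,$$
and $u(x)=0$ at all other points. Its peak is $2\Omega$, so $\varphi_i(R_i,R_{-i})=a$ and $O_i^\varphi(R_i)=A_i$. As $u(b)>u(a)$, report $R_i'$ satisfies (i). As $u$ is unbounded below on $A_i$, it also satisfies (ii). This contradicts \emph{non-obvious manipulability}.

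\medskip\noindent(b) ($\Longleftarrow$) A residual claimant is impartial, so part (a) applies.

\noindent($\Longrightarrow$) By part (a), $\varphi$ is a menu rule, and any agent $k$ with an infinite menu is impartial. Let $R$ be such that $r=r_k(t(R))\geq0$. If $k$ switches to a report with peak $r$, \emph{unanimity} gives her $r$. By impartiality, $\varphi_k(R)=r$. Thus $k$ is a residual claimant. There cannot be two residual claimants, since each would receive $\Omega$ when all peaks are $0$.
\end{proof}

Fact \ref{source} is a special case. If a menu rule meets the \emph{equal division guarantee}, a report with peak $\frac\Omega n$ has option set $\{\frac\Omega n\}$, so every menu is $\{\frac\Omega n\}$. Conversely, these menus imply the guarantee. The \emph{unanimous} menu rules with these menus are the agreeable rules.

\begin{remark}\label{reading}\rm
Finiteness comes from preferences under which an infinite menu has no worst element. Suppose instead that a manipulation counts as obvious only when, in addition, both option sets have worst elements. Then the \emph{own-peak-only} rules on $\U$ without obvious manipulations are exactly the menu rules, with menus of any size. Indeed, the proof of Lemma \ref{menus}(a) can be run with a preference that is indifferent among all points other than $\tau$ and $x$. Conversely, under a menu rule a worst element of $O_i^\varphi(R_i)$ lies in $A_i$, so Lemma \ref{menus}(b) applies.
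\end{remark}

\subsection{Attainable menus}\label{sub menus}

Menus cannot be chosen independently of each other, because every element of every menu must remain possible after every report of its owner. The next result gives the exact restrictions. It covers menus of any size, so that it also applies to Remark \ref{reading} and to continuous preferences.

\begin{theorem}\label{attainable}
Let $\Cont\subseteq\D\subseteq\U$ and let $A_1,\ldots,A_n$ be menus. There is a unanimous menu rule on $\D$ with these menus if and only if the following conditions hold:
\begin{enumerate}[(a)]
\item there is $\omega\in X$ with $\omega_i\in A_i$ for each $i\in N$;
\item if $n=2$, then $A_2=\{\Omega-a:a\in A_1\}$;
\item if $n=3$, every menu contains $\Omega$, and no menu contains $0$, then every menu contains $\frac\Omega2$.
\end{enumerate}
\end{theorem}

In our construction, one agent absorbs the gap between the endowment and the sum of the peaks. To keep the rule \emph{own-peak-only}, she must be chosen so that, for given peaks, nobody can affect whether she herself is chosen. Selections of this kind are known. Letting a bystander decide goes back to \cite{satterthwaite1981}, and constructions for four or more agents in which anyone can be chosen appear in \cite{kato2002} and \cite{holzman2013}. We prove the version we need.

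\begin{lemma}\label{selection}
Let $M_1,\ldots,M_n$ be infinite sets and let $\emptyset\neq G\subseteq N$. If $G\neq N$ or $n\geq4$, there is a function $w$ from $M_1\times\cdots\times M_n$ onto $G$ such that, for each $i$, whether $w=i$ does not depend on the $i$th argument.
\end{lemma}

\begin{proof}
If $G\neq N$, let $w$ be a function onto $G$ of the argument of one agent outside $G$. Now let $G=N$ and $n\geq4$. Let the argument of each $i\leq4$ encode a bit $b_i$, and let that of agent $2$ also encode an agent $c\in N\setminus\{2,3,4\}$, with all combinations possible. Each string $b_1b_2b_3b_4$ matches exactly one of the following patterns, where $*$ stands for either bit:
$$\begin{array}{c|c|c|c}
w=c&w=2&w=3&w=4\\\hline
{*}000&0{*}10&11{*}0&010{*}\\
{*}111&1{*}01&00{*}1&101{*}
\end{array}$$
Define $w$ by the column of that pattern. This function is onto. Whether the string falls in the $i$th column depends neither on $b_i$ nor on $c$, and $c$ is chosen by an agent who cannot be $c$. Hence no agent affects whether she is selected.
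\end{proof}

\begin{proof}[Proof of Theorem \ref{attainable}]
When $n=3$, indices are taken modulo $3$.

\noindent($\Longrightarrow$) Let $\varphi$ be a menu rule with these menus. For (a), take the allotment at a profile in which all peaks are $2\Omega$.

For (b), suppose that $a\in A_1$ and $\Omega-a\notin A_2$. For each $R_1$ there is $R_2$ with $\varphi(R_1,R_2)=(a,\Omega-a)$, and this $R_2$ must have peak $\Omega-a$. By \emph{own-peak-onliness}, any report of agent $2$ with that peak gives her $\Omega-a$ against every $R_1$. Thus $\emptyset\neq A_2\subseteq\{\Omega-a\}$, a contradiction. Exchanging the agents gives the other inclusion.

For (c), assume its hypotheses, and let $\D_0$ be the set of preferences in $\D$ with peak $0$. Each agent $i$ receives $\Omega$ at some profile with $R_i\in\D_0$. The other two then receive $0$, which is not in their menus, so their peaks are $0$ as well. Hence each $\varphi_i$ takes both values $0$ and $\Omega$ on $\D_0^3$.

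On $\D_0^3$ no agent affects her own allotment. This forces the additive form familiar from three-agent impartial division \citep{declippel2008}, as follows. A change of $R_j$ within $\D_0$ has opposite effects on $\varphi_{j+1}$ and $\varphi_{j-1}$. The first effect does not depend on $R_{j+1}$ and the second does not depend on $R_{j-1}$, so both are independent of the other two reports. Therefore there are constants $c_i$ and functions $g_j:\D_0\to\mathbb{R}$ such that
$$\varphi_i(R)=c_i+g_{i-1}(R_{i-1})-g_{i+1}(R_{i+1})\quad\text{for each }R\in\D_0^3\text{ and each }i.$$
Since each $\varphi_i$ attains its maximum $\Omega$ and its minimum $0$, each $g_j$ attains a maximum and a minimum. Call their difference $d_j$. Then $d_{i-1}+d_{i+1}=\Omega$ for each $i$, so $d_1=d_2=d_3=\frac\Omega2$. At a profile in $\D_0^3$ with $\varphi_i=0$, the function $g_{i-1}$ is at its minimum. Replacing $R_{i-1}$ with a maximizer of $g_{i-1}$ gives agent $i$ the amount $\frac\Omega2$. This is not her peak, so it lies in $A_i$.

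\medskip\noindent($\Longleftarrow$) The construction has four steps.

\medskip\noindent\textbf{Step 1: two agents.} Let $h:\mathbb{R}_+\to A_1$ be periodic and onto. If the peaks add up to $\Omega$, assign them. Otherwise assign $(h(m),\Omega-h(m))$, where $m$ is the largest peak. Whatever one agent reports, the other can produce every value of $h$ by reporting a suitable large peak. By (b), this is a \emph{unanimous} menu rule with menus $A_1$ and $A_2$.

\medskip\noindent\textbf{Step 2: a construction for $n\geq3$.} For $p\in\mathbb{R}_+^n$, let $\D(p)$ be the set of profiles with $t(R)=p$. It is a product of infinite sets. \emph{Own-peak-onliness} only relates profiles in the same $\D(p)$, so we may define the rule on each of these sets separately. Let
$$H(p)=\{i\in N:r_i(p)\in A_i\}.$$
For $i\in H(p)$, let $x^i(p)\in X$ give $r_i(p)$ to $i$ and $p_j$ to each $j\neq i$. Define $\varphi$ on $\D(p)$ as follows.
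\begin{itemize}
\item If $p\in X$, let $\varphi(R)=p$.
\item If $p\notin X$ and $H(p)=\emptyset$, let $\varphi(R)=\omega$, with $\omega$ as in (a).
\item Otherwise, fix a nonempty set $G(p)\subseteq H(p)$, with $G(p)\neq N$ if $n=3$. Take $w:\D(p)\to G(p)$ from Lemma \ref{selection}, and let $\varphi(R)=x^{w(R)}(p)$.
\end{itemize}
In the last case, agent $i$ receives $r_i(p)$ if $w(R)=i$ and $p_i$ otherwise. So $\varphi$ is \emph{own-peak-only}. It is \emph{unanimous}, and each agent receives her peak or an element of her menu.

It remains to ensure that, for each $i\in N$, $a\in A_i$, and $\tau\in\mathbb{R}_+$, agent $i$ receives $a$ at some profile in which her peak is $\tau$. If $\tau=a$, this follows from \emph{unanimity}. If $\tau\neq a$, it suffices to find $p$ with
\begin{equation}\label{witness}
p_i=\tau,\qquad r_i(p)=a,\qquad i\in G(p).
\end{equation}
The two equalities imply $p\notin X$ and $i\in H(p)$. For $n\geq4$, taking $G(p)=H(p)$ thus completes the proof.

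\medskip\noindent\textbf{Step 3: the choice of $G$ for $n=3$.} If some menu contains $0$, label the agents so that $0\in A_1$. For each $p$, at most one agent $j$ satisfies $p_j=0<p_{j+1}$. Call her the arbiter at $p$; if there is no such agent, let agent $3$ be the arbiter. Let $G(p)=H(p)$ if $H(p)\neq N$, and let $G(p)$ consist of the two agents other than the arbiter if $H(p)=N$.

Given $i$, $a\in A_i$, and $\tau\neq a$, take $p_i=\tau$, $p_{i+1}=0$, and $p_{i+2}=\Omega-a$. If $a<\Omega$, the arbiter is $i+1$. If $a=\Omega$ and $\tau>0$, the arbiter is $i+2$. In both cases \eqref{witness} holds. If $a=\Omega$ and $\tau=0$, then $p=(0,0,0)$, and \eqref{witness} holds unless $H(p)=N$ and $i=3$. So we are done unless every menu contains $\Omega$, in which case we must still let agent $3$ receive $\Omega$ with peak $0$.

\medskip\noindent\textbf{Step 4: $n=3$ and every menu contains $\Omega$.} By (c), one of the following cases applies.

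\noindent\textbf{Case 1: every menu contains $\frac\Omega2$.} Redefine $\varphi$ on $\D(0,0,0)$. Each agent's report names one of the other two agents, both choices being possible, and an agent receives $\frac\Omega2$ each time she is named. Nobody affects her own amount, which is her peak $0$ or an element of her menu, and everybody can receive $\Omega$. Step 3 used this vector of peaks only for $a=\Omega$, so nothing is lost.

\noindent\textbf{Case 2: $0\in A_1$.} Redefine $\varphi$ on $\D(2\Omega,0,0)$. The report of agent $2$ selects either $(\Omega,0,0)$ or $(0,0,\Omega)$, both choices being possible. Again nobody affects her own amount, which is her peak or an element of her menu. Agent $3$ can now receive $\Omega$ with peak $0$. Since $r_2=r_3=-\Omega$ at this vector, Step 3 used it only for $i=1$ and $a=\Omega$, and that outcome is still possible.
\end{proof}

By Theorem \ref{main}, when $\D=\U$ and the menus are finite, the rule just constructed is \emph{non-obviously manipulable}. This settles the first case of Theorem \ref{main}(b). The second case is settled next.

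\begin{proposition}\label{residual}
Let $k\in N$. For each $j\neq k$, let $A_j$ be a finite menu and let $m_j=\min A_j$. There is a unanimous menu rule on $\U$ with residual claimant $k$ and these menus if and only if $n\geq3$,
\begin{equation}\label{rescond}
\sum_{j\neq k}m_j\leq\Omega,\qquad\text{and}\qquad \max A_j+\min_{\ell\notin\{j,k\}}m_\ell\leq\Omega\ \text{ for each }j\neq k.
\end{equation}
\end{proposition}

\begin{proof}
($\Longrightarrow$) If $n=2$, the agent other than $k$ receives her peak whenever it is at most $\Omega$. Her option sets at peaks $0$ and $\Omega$ are then disjoint, so she has no menu. Hence $n\geq3$. The first inequality follows from a profile in which all peaks are $2\Omega$.

For the second, let $a=\max A_j$. We may assume that $a>0$. Take $R$ with $t(R_j)=0$ and $\varphi_j(R)=a$. Suppose that each $\ell\notin\{j,k\}$ receives her peak. These peaks then add up to some $s\leq\Omega$, so $k$ receives $\Omega-s$ and the total is $\Omega+a$, which is impossible. Thus some $\ell\notin\{j,k\}$ receives an element of $A_\ell$, and $a+m_\ell\leq\Omega$.

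\noindent($\Longleftarrow$) For each $j\neq k$, let $\ell(j)$ attain the minimum in \eqref{rescond}. Choose pairwise disjoint unbounded sets $T_{j,a}\subseteq(\Omega,\infty)$, one for each $j\neq k$ and $a\in A_j$. Given peaks $p$, treat the agents other than $k$ as follows.
\begin{itemize}
\item If $r_k(p)\geq0$, give them their peaks.
\item If for some pair $(j,a)$ we have $p_{\ell(j)}\in T_{j,a}$, $p_{\ell(j)}>p_j$, and $p_i=0$ for each $i\notin\{j,\ell(j),k\}$, give $a$ to $j$, $m_{\ell(j)}$ to $\ell(j)$, and $0$ to each such $i$.
\item Otherwise, give $m_j$ to each $j\neq k$.
\end{itemize}
In the second case $r_k(p)<0$, and the pair is unique because $T_{j,a}$ contains the largest entry of $p_{-k}$. Give $k$ the remainder, which is nonnegative by \eqref{rescond}.

This rule depends only on $p_{-k}$, is \emph{unanimous}, and has $k$ as residual claimant. Each $j\neq k$ receives her peak or an element of $A_j$. Since $T_{j,a}$ is unbounded, she can receive each $a\in A_j$ whatever her peak.
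\end{proof}

\section{Further results}\label{further}

Let $\Phi$ be the class of rules on $\U$ that satisfy \emph{unanimity}, \emph{non-obvious manipulability}, and \emph{own-peak-onliness}. An agreeable rule departs from equal division only if some peaks add up exactly to their owners' entitlements. Our first consequence is that, within $\Phi$, only a residual claimant removes this dependence on coincidences.

\begin{proposition}\label{generic}
For each $\varphi\in\Phi$ there is a finite union $Z$ of hyperplanes in $\mathbb{R}^n$ such that the following holds whenever $t(R)\notin Z$.
\begin{enumerate}[(a)]
\item If $\varphi$ has no residual claimant, then no agent receives her peak, and $\varphi(R)$ lies in the finite set $A_1\times\cdots\times A_n$.
\item If $k$ is a residual claimant and $r_k(t(R))\geq0$, then every other agent receives her peak.
\end{enumerate}
A rule that satisfies equal treatment of equals has no residual claimant.
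\end{proposition}

\begin{proof}
Let $p=t(R)$. In case (a), let $S$ be the set of agents who receive their peaks. If $S\neq\emptyset$, then $\sum_{i\in S}p_i=\Omega-\sum_{j\notin S}a_j$ for some amounts $a_j\in A_j$. In case (b), let $S$ be the set of agents other than $k$ who do not receive their peaks. The agents other than $k$ receive $\sum_{j\neq k}p_j$ in total. So if $S\neq\emptyset$, then $\sum_{j\in S}p_j=\sum_{j\in S}a_j$ for some amounts $a_j\in A_j$. In each case, Theorem \ref{main}(b) leaves finitely many such equations, and we let $Z$ be the union of their solution sets.

Finally, when all agents report the same preference with peak $0$, a residual claimant receives $\Omega$ and the others receive $0$.
\end{proof}

Next we locate the agreeable rules within $\Phi$. Say that $\varphi$ is \textbf{at least as safe as} $\psi$ if, for each $i$, each $R_i$, and each $x\in O_i^\varphi(R_i)$, there is $y\in O_i^\psi(R_i)$ with $xR_iy$. A rule $\varphi\in\Phi$ is \textbf{maximally safe} if it is at least as safe as each $\psi\in\Phi$ that is at least as safe as $\varphi$.

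\begin{proposition}\label{safe}
A rule in $\Phi$ is maximally safe if and only if it is $\omega$-agreeable for some $\omega\in X$. If such a rule satisfies equal treatment of equals, then it is agreeable.
\end{proposition}

\begin{proof}
Let $\varphi,\psi\in\Phi$ have menus $(A_i)$ and $(B_i)$. We claim that $\varphi$ is at least as safe as $\psi$ if and only if $A_i\subseteq B_i$ for each $i$. If the inclusions hold, take $y=x$ when $x\in A_i$, and any $y\in B_i$ when $x$ is the peak. If some $a\in A_i$ is not in $B_i$, the comparison fails at a preference with peak $2\Omega$ and dip $a$.

Since menus are nonempty, the claim shows that $\omega$-agreeable rules are maximally safe. Conversely, let $\varphi$ be maximally safe, and take $\omega$ as in Theorem \ref{attainable}(a). The rule that assigns $t(R)$ if $t(R)\in X$, and $\omega$ otherwise, lies in $\Phi$ and has menus $\{\omega_i\}$. It is at least as safe as $\varphi$, so $A_i=\{\omega_i\}$ for each $i$. For the last statement, let all agents report the same preference with peak $2\Omega$. The allotment is then $\omega$, which must be equal division.
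\end{proof}

Symmetry alone does not lead back to the agreeable rules. An \emph{anonymous} rule in $\Phi$ gives all agents the same menu, and this menu can have any finite size.

\begin{proposition}\label{anonymous}
A menu $B$ is the common menu of an anonymous rule in $\Phi$ if and only if $B$ is finite, $\frac\Omega n\in B$, and
\begin{enumerate}[(a)]
\item if $n=2$, then $B=\{\Omega-b:b\in B\}$;
\item if $n\geq3$ and $\Omega\in B$, then $0\in B$.
\end{enumerate}
\end{proposition}

\begin{proof}
($\Longrightarrow$) At most one menu is infinite, so $B$ is finite. Identical reports with peak $2\Omega$ give $\frac\Omega n\in B$, and (a) follows from Theorem \ref{attainable}. Suppose that $\Omega\in B$ and $0\notin B$. Agent $1$ receives $\Omega$ at some $R$ with $t(R_1)=0$. Agent $2$ receives $0\notin B$, so $t(R_2)=0$. If agent $1$ reports $R_2$ instead, she still receives $\Omega$ by \emph{own-peak-onliness}, and agent $2$ still receives $0$. This contradicts \emph{anonymity}.

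\noindent($\Longleftarrow$) By Theorem \ref{main}, it suffices to find an \emph{anonymous} and \emph{unanimous} menu rule with common menu $B$. For $n=2$, let $h:\mathbb{R}_+\to B$ be periodic and onto. Assign the peaks if they add up to $\Omega$. Otherwise, divide equally if the peaks are equal, and give $h(m)$ to the agent with the larger peak $m$ if they are not. By (a), each agent receives her peak or an element of $B$, and suitable large peaks of the other agent give her every element of $B$.

For $n\geq3$, define $H(p)$ and $x^i(p)$ as in the proof of Theorem \ref{attainable}, with every menu equal to $B$. Given peaks $p$, use the first of the following clauses that applies.
\begin{enumerate}[1.]
\item If $p\in X$, assign $p$.
\item If $\Omega\in B$ and exactly one agent has a positive peak, give her $\Omega$.
\item If $\Omega\in B$ and $p$ is a permutation of $(0,2\Omega,\ldots,2\Omega)$, give $\Omega$ to the agent with peak $0$.
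\item If $H(p)=\{i\}$, assign $x^i(p)$.
\item Divide equally.
\end{enumerate}
This rule depends only on the peaks and is \emph{anonymous} and \emph{unanimous}. It gives each agent her peak or an element of $B$; in clause 3 this uses (b).

Let agent $i$ have peak $\tau$, and let $a\in B$. If $a=\tau$, she can receive $a$ by clause 1. If $a=\Omega\neq\tau$, she can receive it by clause 2 or 3. Otherwise, choose positive peaks for the other agents that add up to $\Omega-a$ and avoid the finite set $\{b+\tau-a:b\in B\}$. This is possible because $n-1\geq2$. Then $r_i(p)=a$, and $r_j(p)=p_j-\tau+a\notin B$ for each $j\neq i$. Clauses 1--3 do not apply, and clause 4 gives her $a$.
\end{proof}

The proof of Theorem \ref{main} uses discontinuous preferences. On $\Cont$, closed menus take the place of finite ones, with a single kind of exception.

\begin{proposition}\label{continuous}
A rule on $\Cont$ satisfies unanimity, non-obvious manipulability, and own-peak-onliness if and only if it is a unanimous menu rule in which, for each $i\in N$, either
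\begin{enumerate}[(a)]
\item $A_i$ is closed, or
\item there is $z\in[0,\Omega]$ such that $A_i=[0,\Omega]\setminus\{z\}$, and $\varphi_i(R_i',R_{-i})=\varphi_i(R)$ whenever neither $R_i$ nor $R_i'$ has peak $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
($\Longleftarrow$) In case (a), every continuous preference has a worst element in $A_i$, so Lemma \ref{menus}(b) applies. In case (b), take $R_i\in\Cont$ and an $R_i$-worst point $y$ of $[0,\Omega]$. If $t(R_i)=z$, then $y\in A_i$ and the lemma applies again. If $t(R_i)\neq z$, any $R_i'$ that satisfies (i) has peak $z$. By \emph{unanimity}, its option set is $[0,\Omega]$. This set contains $y$, so (ii) fails.

\noindent($\Longrightarrow$) By Lemma \ref{menus}(a), $\varphi$ is a menu rule. Suppose that $A_i$ has a limit point $z\notin A_i$. Fix $R_{-i}$ and a report $R_i'$ with $t(R_i')\neq z$. Let $a$ be what $i$ receives against $R_{-i}$ with peak $2\Omega$, and let $b=\varphi_i(R_i',R_{-i})$. Neither amount equals $z$.

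Suppose that $a\neq b$. Let $u$ take the values $0,1,2,3$ at $z,a,b,2\Omega$, and the value $1$ at $0$ if $0$ is none of these points. Extend it linearly between consecutive points, and let it decrease continuously beyond $2\Omega$. It represents some $R_i\in\Cont$ with peak $2\Omega$ and dip $z$. As $u(b)>u(a)$, report $R_i'$ satisfies (i) at $R_i$. Moreover, $u$ is positive on $O_i^\varphi(R_i')$, which does not contain $z$, and has infimum $0$ on $O_i^\varphi(R_i)=A_i$. So (ii) holds too, a contradiction. Hence all reports with a peak other than $z$ give $i$ the same amount against $R_{-i}$.

Finally, let $s\in[0,\Omega]\setminus\{z\}$ and let the peaks of the other agents add up to $\Omega-s$. By \emph{unanimity}, agent $i$ receives $s$ with peak $s$, and therefore also with peak $2\Omega$. Thus $s\in A_i$.
\end{proof}

Theorem \ref{attainable}, with $\D=\Cont$, lists the profiles of closed menus that occur. Case (b) also occurs when $n\geq3$. In Example \ref{ex}, fix $z\in[0,\Omega]\setminus\{\frac\Omega n\}$ and divide equally also when $r_n(t(R))=z\neq t(R_n)$.

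\section{Final remarks}\label{final}

Table \ref{table} places our results next to Fact \ref{source}. It separates the roles of the four properties. \emph{Non-obvious manipulability} and \emph{own-peak-onliness} produce the menus and make them finite for every agent who can influence her own allotment. \emph{Unanimity} leaves at most one agent without such influence. The \emph{equal division guarantee} then selects one of the minimal profiles of menus.

\begin{table}[ht]
\small\centering
\begin{tabular}{|l|c||c|c|c|c|}
\hline
&Impossibility&\multicolumn{4}{c|}{Characterizations}\\\cline{2-6}
&Th.~\ref{impossibility}&Th.~\ref{main}(a)&Th.~\ref{main}(b)&Prop.~\ref{anonymous}&Fact~\ref{source}\\\hline\hline
Efficiency&$+$&&&&\\\hline
Unanimity&&&$+$&$+$&$+$\\\hline
Non-obvious manipulability&&$+$&$+$&$+$&$+$\\\hline
Own-peak-onliness&$+$&$+$&$+$&$+$&$+$\\\hline
Anonymity&&&&$+$&\\\hline
Equal division guarantee&&&&&$+$\\\hline
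\end{tabular}
\caption{\emph{Properties imposed in each result on the domain $\U$.}}\label{table}
\end{table}

We have not treated two variants. First, our characterizations use peaks above $\Omega$, which the model allows. If peaks are confined to $[0,\Omega]$, an agent may be able to secure any amount she wants, and further rules, such as dictatorships, appear. Second, Theorem \ref{main}(a) does not assume \emph{unanimity}, but our lists of attainable menus do. Without it several agents can be impartial at once, and listing the menus would require describing the ranges of impartial division rules.

\end{document}
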